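# The Tradeoff between Membership and Equivalence Queries in Learning Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many equivalence queries are needed to learn a threshold function on $n$ boolean variables when $q$ membership queries are allowed. We show that the answer is $\Theta(n^2/\log(2+q/n^2))$ for all $q\le 2^{n^{1-\epsilon}}$. The lower bound holds for positive weights, randomized learners and arbitrary hypotheses. In contrast, for every $\delta>0$, a constant number of equivalence queries suffices together with $2^{\delta n}$ membership queries, and this constant must be exponential in $1/\delta$. We also show that for weights in $\{0,\dots,t\}$ and $n^c$ membership queries, where $c\ge5$ is fixed, the answer is $\min(t,\,n\log t,\,n^2)^{1\pm o(1)}$.

## 1 Introduction

In exact learning [A88] an algorithm has to identify an unknown *target* $f:\{0,1\}^n\to\{0,1\}$ from a known class $C$. A *membership query* reveals $f(x)$ for an assignment $x$ chosen by the algorithm. An *equivalence query* submits a hypothesis $h$ and receives either YES or a *counterexample* $x$ with $h(x)\ne f(x)$. The two queries have different costs. The first is an experiment, while the second corresponds to a mistake in on-line prediction [L88]. Following Bshouty, Goldman, Hancock and Matar [BGHM96], we ask for the least number $E(C,q)$ of equivalence queries that suffices when $q$ membership queries are allowed.

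A *threshold function* is a function $[w_1x_1+\dots+w_nx_n\ge b]$ with integer weights $w_i$ and an integer threshold $b$. The bracket is 1 when the condition holds and 0 otherwise. Let $TH$ be the class of all threshold functions, and let $C_t$ be the subclass with weights in $\{0,\dots,t\}$.

The two extremes are known. Maass and Turán [MT94] learn $TH$ in polynomial time from $O(n^2\log n)$ equivalence queries and prove a lower bound of $\Omega(n^2)$. By a general result of Auer and Long [AL99], the lower bound extends to the total number of queries of both kinds. This says nothing about the number of equivalence queries once $q$ is much larger than $n^2$. At the other extreme, Abboud, Agha, Bshouty, Radwan and Saleh [AABRS99] show that membership queries alone learn $C_t$ in polynomial time when $t$ is constant, and that $\Omega\big(\binom{n}{\min(t,n/2)}\big)$ of them are needed. Abasi, Abdi and Bshouty [AAB14] improve the upper bound from $n^{O(t^5)}$ to $n^{O(t)}$.

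In this paper we determine what happens between these extremes. Our main result is that, for every fixed $\epsilon>0$ and all $0\le q\le2^{n^{1-\epsilon}}$,
$$E(TH,q)=\Theta\left(\frac{n^2}{\log(2+q/n^2)}\right).$$
The upper bound is the generalized halving algorithm of [BGHM96], which works for every class of size $2^{O(n^2)}$. So in this range membership queries help no more for threshold functions than for the worst class of that size. Placing independent hard instances on disjoint sets of variables gives a lower bound of only about $n/\log q$. We know of no earlier superlinear bound even for $q=n^3$.

We then show that a restriction on $q$ is necessary. For $F$ between a sufficiently large constant and $\log n$,
$$2^{\Omega(F)}\le E(TH,2^{n/F})\le2^{O(F\log F)}.$$
Thus a constant number of counterexamples lowers the number of membership queries from $\Omega(2^n)$ to $2^{\delta n}$. For small weights we prove $t^{1-o(1)}\le E(C_t,n^c)\le4t+7$ when $t\le n$ and $c\ge5$ is fixed. The factors $\log F$ and $t^{o(1)}$ remain open. All our upper bounds count queries, and we make no claim about running time.

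The main lower bound hides many tables of keys in the same weights, at different scales. To reach a table, an assignment has to cancel the contributions of the larger tables. The variables that perform this cancellation would also let the learner read those tables by binary search. We prevent this with passwords that are disclosed only after the larger tables have been learned. Angluin and Kharitonov [AK95] use digital signatures for a related purpose. Our construction needs no assumptions and fits inside one linear inequality.

## 2 Preliminaries

This section fixes the model and prepares the tools for the lower bounds. We write $[n]=\{1,\dots,n\}$ and identify an assignment $x$ with its set of ones, so $|x|$ is the number of ones. The logarithm $\log$ is to base 2, and $n$ is always sufficiently large.

### 2.1 Classes and Learnability

Let $E(C,q)$ be the least $e$ such that a deterministic algorithm identifies every $f\in C$ with at most $q$ membership queries and $e$ equivalence queries, however the counterexamples are chosen. A hypothesis may be any boolean function. All our lower bounds come from Lemma 4, so they also hold for randomized algorithms that succeed with probability $1/2$.

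**Lemma 1** ([BGHM96]) *If $\ln|C|\le\Lambda$ then $E(C,q)\le1+\Lambda/\ln r$, where $r=\max(2,q/\Lambda)$.*

**Proof:** Keep the functions that are consistent with the answers, and stop when one is left. If $r>2$ and some assignment receives each of the two values from at least a $1/r$ fraction of these functions, ask a membership query on it. This multiplies their number by at most $1-1/r$, so it happens at most $r\Lambda=q$ times. Otherwise ask an equivalence query with their majority. A counterexample multiplies their number by at most $1/r$. □

It is known that $|TH|\le2^{n^2}$ for $n\ge2$ [M71]. Also $|C_t|\le(t+1)^n(nt+2)$. Hence $\ln|C_t|=O(n\min(n,\log t))$ for $t\ge2$.

### 2.2 Merging Linear Forms

A *form* is an affine function with integer coefficients. Its *norm* $\|g\|$ is the sum of the absolute values of its coefficients, including the constant term. Thus $|g(x)|\le\|g\|$ for every assignment $x$.

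**Lemma 2** *Let $g_1,\dots,g_r$ be forms and let $W_i$ be integers such that $|g_i|\le W_i$ on a set $A$ of assignments. On $A$ the form*
$$G=\sum_ig_i\prod_{j>i}(W_j+1)$$
*has the sign of the first nonzero $g_i$, and it vanishes if all the $g_i$ vanish. Moreover $\|G\|\le r\max_i\|g_i\|\prod_i(W_i+1)$.*

**Proof:** The terms after the $i$th contribute at most
$$\sum_{j>i}W_j\prod_{l>j}(W_l+1)=\prod_{j>i}(W_j+1)-1$$
in absolute value. The bound on the norm is immediate. □

We say that $G$ *merges* $g_1,\dots,g_r$ on $A$. If $A$ is not mentioned then it is the whole cube and $W_i=\|g_i\|$. In particular, a system of equations can be merged into one equation.

### 2.3 Locked Families

Let $K$ and $\Pi$ be finite sets. A *secret* $\sigma$ consists of *keys* $\kappa_{\beta,j}\in K$, for $0\le\beta<B$ and $j\in[m]$, and *passwords* $\pi_1,\dots,\pi_{B-1}\in\Pi$. The keys with first index $\beta$ form *page* $\beta$. We write $\sigma_\gamma$ for the keys on the pages $\beta<\gamma$ together with the passwords $\pi_1,\dots,\pi_\gamma$.

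**Definition 3** *A family $\{f_\sigma\}$, indexed by all the secrets, is* locked *if the following holds for every $\gamma$ and every fixed value of $\sigma_\gamma$, where $\sigma$ ranges over the secrets that extend this value.*

1. *Every assignment $v$ is of one of three types.*
   - *(a) The value $f_\sigma(v)$ is the same for all $\sigma$.*
   - *(b) There are $j$ and $a$ such that $f_\sigma(v)=[\kappa_{\gamma,j}=a]$ for all $\sigma$.*
   - *(c) There are $\beta>\gamma$ and $\pi\in\Pi$ such that $f_\sigma(v)$ is the same for all $\sigma$ with $\pi_\beta\ne\pi$.*
2. *For every $j\in[m]$ and $a\in K$ there is an assignment of type (b) with these $j$ and $a$.*

We fix one assignment as in condition 2 and call it the *witness* $z(\gamma,j,a)$. It depends on the secret only through $\sigma_\gamma$.

**Lemma 4** *Consider a locked family with $M=mB$ keys, where $|K|\ge100(1+q/M)$ and, if $B>1$, $|\Pi|>10q$. The counterexamples can be chosen so that every randomized algorithm with at most $q$ membership queries and at most $M/2$ equivalence queries identifies $f_\sigma$, for a uniformly random $\sigma$, with probability less than $1/2$.*

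**Proof:** The counterexample is always the first witness, in the lexicographic order of $(\gamma,j,a)$, on which the hypothesis is wrong. If a hypothesis or the final output is right on all the witnesses, we stop and count the run as a success.

We simulate the run using two operations on the secret. A *guess* asks whether a given key or password has a given value. An *opening* discloses a key. The simulator keeps a pointer $(\gamma,j)$, starting at the first key, and knows all the keys before the pointer. It is told $\pi_\gamma$ when the pointer enters page $\gamma$. So it knows $\sigma_\gamma$.

By condition 1, a membership query can be answered with at most one guess, unless this is a right guess of a password. In that event the simulator *aborts*.

Given a hypothesis $h$, the simulator first checks the witnesses of the keys before the pointer and returns the first error, if there is one. Otherwise it turns to the current key. If $h(z(\gamma,j,a))=1$ for exactly one $a$, it guesses $\kappa_{\gamma,j}=a$. If this guess is right, it advances the pointer and repeats the step. In all other cases $h$ is wrong on a witness of the current key. The simulator then opens this key, returns the first wrong witness and advances the pointer. The final output is checked in the same way, except that an error ends the run without an opening.

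Each position of the pointer causes at most one guess apart from the membership queries. So there are at most $q+M$ guesses and at most $M/2$ openings. If the run succeeds without an abort, then at least $M/2$ keys were first disclosed by a right guess.

Given the view of the simulator, every undisclosed key or password is uniform over the values not yet guessed for it. Hence an abort has probability at most $q/(|\Pi|-q)\le1/9$. A guess at an undisclosed key with fewer than $|K|/2$ earlier guesses is right with probability at most $2/|K|$. At most $2(q+M)/|K|$ keys receive $|K|/2$ or more guesses. So the expected number of keys disclosed by guesses is at most $4(q+M)/|K|\le M/25$. By Markov's inequality, the probability of success is at most $1/9+2/25<1/2$. □

## 3 Lower Bounds

In this section we build locked families of threshold functions. We first store one table of keys in a linear form, and then store many tables on the same variables.

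### 3.1 Storing One Table

**Definition 5** *A* bank *on $N$ variables, with $m$ slots, key set $K$, range $R$ and norm $W$, consists of the following.*

1. *A form $V$. The assignments with $V(x)=0$ are called* valid.
2. *A map $x\mapsto(j(x),a(x))$ from the valid assignments onto $[m]\times K$.*
3. *For every table $\kappa\in K^m$, a form $D_\kappa$. On valid assignments $0\le D_\kappa(x)\le R$, and $D_\kappa(x)=0$ if and only if $a(x)=\kappa_{j(x)}$.*

*All these forms have norm at most $W$.*

In our first bank a key is a hidden subset, as in Theorem 8 of [AABRS99].

**Lemma 6** *For all $m,s\ge1$ there is a bank with $m$ slots, $|K|\ge2^s$, $N=m(2s+1)$, $R=s$ and $\log W=O(\log N)$.*

**Proof:** Let $K$ consist of the $s$-subsets of $[2s]$. The variables are $u_j$ and $x_{j,i}$ for $j\in[m]$ and $i\in[2s]$. Let $V$ merge the four equations
$$\sum_ju_j=1,\qquad\sum_{j,i}j^cx_{j,i}=s\sum_jj^cu_j\quad(c=0,1,2).$$
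If $u_{j_0}=1$, they give $\sum_{j,i}(j-j_0)^2x_{j,i}=0$. So exactly $s$ of the $x_{j,i}$ are one, and all of them are in block $j_0$. They form a set $a\in K$, and we map the assignment to $(j_0,a)$. Take $D_\kappa=\sum_j\sum_{i\notin\kappa_j}x_{j,i}$. □

This bank holds a constant number of key bits per variable. For a tight bound we need about $\log R$ bits per variable. The gain resembles the logarithmic gain in coin weighing [L65]. We get it from an affine plane.

**Lemma 7** *Let $p$ be a prime, let $k\ge1$ and let $m$ be a positive multiple of $p^2$. There is a bank with $m$ slots, $K=[p]^k$, $N\le5mk+kp^3$, $R=kp^2$ and $\log W=O(kp^2\log p+\log N)$.*

**Proof:** Let $O_p$ consist of the $p^2$ points and the $p^2$ nonvertical lines of $\mathbb F_p^2$. For a line $\ell$ and $a\in[p]$, choose $a$ points on $\ell$. Let $T(\ell,a)\subseteq O_p$ consist of these points and all the lines other than $\ell$ through them.

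Given a number $c_\ell$ for every line, define $\omega(P)=\sum_{\ell\ni P}c_\ell$ for points and $\omega(\ell)=-c_\ell$ for lines. Two distinct lines share at most one point, so
$$\sum_{o\in T(\ell,a)}\omega(o)=a\,c_\ell.\tag{1}$$

The slots are the pairs $(j,\ell)$ of a block $j\in[m/p^2]$ and a line $\ell$. The variables are $u_{j,\ell}$, $e_{i,\ell,a}$, $x_{j,i,o}$ and $x'_{j,i,o}$, where $i\in[k]$, $a\in[p]$ and $o\in O_p$. There are $m+kp^3+4mk$ of them. We first require
$$\sum_{j,\ell}u_{j,\ell}=1,\qquad\sum_{j,i,o}j^c(x_{j,i,o}+x'_{j,i,o})=2kp^2\sum_{j,\ell}j^cu_{j,\ell}\quad(c=0,1,2).\tag{2}$$
As in Lemma 6, this selects one slot $(j_0,\ell_0)$ and makes $x$ and $x'$ vanish outside block $j_0$. We also require, for all $i,\ell$ and for all $i,o$ respectively,
$$\sum_ae_{i,\ell,a}=\sum_ju_{j,\ell},\qquad\sum_jx_{j,i,o}=\sum_{\ell,a:\ o\in T(\ell,a)}e_{i,\ell,a}.\tag{3}$$
For each $i$ these equations select one value $a_i\in[p]$, and they make $(x_{j_0,i,o})_o$ the indicator of $T(\ell_0,a_i)$. We map the assignment to the slot $(j_0,\ell_0)$ and the key $(a_1,\dots,a_k)$. Every pair of a slot and a key is obtained, by taking $x'=1-x$ in block $j_0$.

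On the solutions of (2), the two sides of each of the $3kp^2$ equations (3) differ by at most $p^3$. Merge (3) on these solutions, and then merge the result with (2) on the whole cube. This gives a form $V$ of the required norm.

Given a table $\kappa$, let $\omega_{j,i}$ be the function $\omega$ for the numbers $c_\ell=\kappa_{j,\ell,i}$. Define
$$D_\kappa=\sum_i\Big(\sum_{\ell,a}a^2e_{i,\ell,a}-2\sum_{j,o}\omega_{j,i}(o)\,x_{j,i,o}+\sum_{j,\ell}\kappa_{j,\ell,i}^2\,u_{j,\ell}\Big).$$
Its norm is polynomial in $N$. By (1), its value on a valid assignment is $\sum_i(a_i-\kappa_{j_0,\ell_0,i})^2$. □

### 3.2 Storing Many Tables

The next lemma is the main construction. A bank is reused $B$ times at a cost of $O(\log R)$ variables per use, plus only $\log B$ registers for passwords.

**Lemma 8** *Given a bank with $R\ge2$, let $1\le s\le R$, $L\ge s$ and $B=2^d$. There is a locked family with $B$ pages of $m$ keys from $K$ and with $|\Pi|=\binom Ls$. Its members are threshold functions on $O(N+B\log R+dL)$ variables, with positive integer weights of $O(\log W+B\log R+d\log L)$ bits.*

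**Proof:** Write the page numbers as strings of $d$ bits. A *node* is a binary string of length at most $d$, and it is *inner* if its length is less than $d$. Order the nodes lexicographically, with a string preceding its extensions. Let $\Pi$ consist of the $s$-subsets of $[L]$. The password of an inner node $\nu$ is the password $\pi_{\nu10\cdots0}$ of the page $\nu10\cdots0$.

We use the following variables:

- the variables $x$ of the bank;
- a variable $y_\beta$ for every page $\beta$;
- $d$ *registers* $\xi^1,\dots,\xi^d\in\{0,1\}^L$;
- for every node $\nu$, the $\lceil\log(R+1)\rceil$ bits of a number $r_\nu$.

The number $r_\nu$ can take every value from $0$ to $R$, and it is at most $2R$. Call an assignment *legal* if
$$V(x)=0,\qquad\sum_\beta y_\beta=1,\qquad|\xi^i|=s\sum_{\beta:\ \beta_i=1}y_\beta\quad(i\in[d]).\tag{4}$$
A legal assignment selects one page $\beta$. Its register $\xi^i$ is empty if $\beta_i=0$ and belongs to $\Pi$ if $\beta_i=1$.

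For a page $\beta$, let $D_\beta$ be the form of the bank for the table on page $\beta$. For an inner node $\nu$ of length $i-1$, let $D_\nu=|\xi^i\setminus\pi_{\nu10\cdots0}|$, which is a form in $\xi^i$, and let $y_\nu$ be the sum of the $y_\beta$ over the pages that extend $\nu$. Define the *digits*
$$g_\nu=\begin{cases}2\big(R(1-y_\nu)-r_\nu-D_\nu\big)&\text{if $\nu$ is inner,}\\[2pt]2\big(R(1-y_\nu)-r_\nu-D_\nu\big)+y_\nu&\text{if $\nu$ is a page.}\end{cases}$$
On legal assignments $0\le D_\nu\le R$ and $|g_\nu|\le6R$. The digit of the selected page is odd, and so it is not zero.

Merge the $2B-1$ digits, in the order of the nodes, on the legal assignments. Then merge on the whole cube the $d+2$ equations (4) followed by the result. This gives a form $G$ with
$$\log\|G\|=O\big(\log W+B\log R+d\log(L+RB)\big)=O(\log W+B\log R+d\log L).$$
To make the weights positive, let $N'$ be the number of variables so far and add $N'$ new ones. Let $g_*$ be the sum of all the variables minus $N'$, and add the equation $g_*=0$ to the definition of legality. Put
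$$f_\sigma=\big[(\|G\|+1)g_*+G\ge0\big].$$
The weights lie between $1$ and $2\|G\|+1$. On an illegal assignment the value is decided by the first violated equation, with $g_*=0$ counted first, and does not depend on $\sigma$. On a legal assignment the value is 1 if and only if the first nonzero digit is positive.

We now check Definition 3. Fix $\gamma$ and $\sigma_\gamma$, and take a legal assignment that selects page $\beta$. We claim:

> If $\alpha$ is a prefix of $\beta$ and $\alpha0\cdots0\le\gamma$, then all the digits before $g_\alpha$ are determined by $\sigma_\gamma$.

Let $\nu$ precede $\alpha$. If $\nu$ is not a prefix of $\alpha$, then all the pages that extend $\nu$ are smaller than $\gamma$, so the table or password of $\nu$ is in $\sigma_\gamma$. If $\nu0$ is a prefix of $\alpha$, then the register of $\nu$ is empty and $D_\nu=0$. If $\nu1$ is a prefix of $\alpha$, then $\nu10\cdots0\le\gamma$, so the password of $\nu$ is in $\sigma_\gamma$. This proves the claim. There are three cases.

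**Case I:** $\beta<\gamma$. Apply the claim with $\alpha=\beta$. The digit $g_\beta$ is also determined and is not zero. So the assignment is of type (a).

**Case II:** $\beta=\gamma$. Apply the claim with $\alpha=\gamma$. We have $g_\gamma=1-2r_\gamma-2D_\gamma$. If $r_\gamma$ and all the earlier digits vanish, the value is $[\kappa_{\gamma,j(x)}=a(x)]$, which is type (b). Otherwise the type is (a).

**Case III:** $\beta>\gamma$. Apply the claim to the longest common prefix $\alpha$ of $\beta$ and $\gamma$. Then $\alpha1$ is a prefix of $\beta$ and $\alpha10\cdots0>\gamma$. The register of $\alpha$ holds some $\pi\in\Pi$. The digit $g_\alpha=-2r_\alpha-2D_\alpha$ is negative whenever $\pi_{\alpha10\cdots0}\ne\pi$. So the type is (c).

It remains to build the witness $z(\gamma,j,a)$. Select page $\gamma$ and a valid $x$ that is mapped to $(j,a)$. For every prefix $\nu1$ of $\gamma$, put the password of $\nu$ in its register, and leave the other registers empty. Set $r_\nu=R-D_\nu$ for the nodes that precede $\gamma$ and are not prefixes of it, and set $r_\nu=0$ for all other nodes. Use the new variables to make $g_*=0$. These choices depend on the secret only through $\sigma_\gamma$. All the digits before $g_\gamma$ vanish, so Case II gives the value $[\kappa_{\gamma,j}=a]$. □

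### 3.3 The Tradeoff

We can now prove the main theorem.

**Theorem 9** *Fix $0<\epsilon<1$. Let $t\ge2$ and $\tau=\min(n,\log t)$, and suppose that $\log(n+q)\le\tau^{1-\epsilon}$. Then*
$$E(C_t,q)=\Theta\left(\frac{n\tau}{\log(2+q/(n\tau))}\right),$$
*where the constants depend only on $\epsilon$.*

**Proof:** The upper bound is Lemma 1. For the lower bound let
$$s=\lceil2\log(2+q/(n\tau))\rceil+s_0,$$
where the integer $s_0\ge12/\epsilon$ is a constant chosen below. Then $s=O(\tau^{1-\epsilon})$, and $\tau\to\infty$ with $n$.

Choose a prime $p$ between $s^{\epsilon/4}$ and $2s^{\epsilon/4}$, and put $k=\lceil s/\log p\rceil$ and $R=kp^2$. Then
$$k\le\min\Big(s,\frac{5s}{\epsilon\log s}\Big),\qquad s\le R\le s^3,\qquad kp^3\le8s^{1+3\epsilon/4}=o(\tau).$$
Let $c>0$ be a small absolute constant. Let $m$ be the largest multiple of $p^2$ that is at most $cn/k$. Let $B=2^d$ be the largest power of 2 that is at most $c\tau/\log s$. Let $L=s\lceil n^{\epsilon/2}\rceil$.

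Apply Lemma 8 to the bank of Lemma 7. Since $dL=O(n^{1-\epsilon/2}\log n)$, the number of variables is $O(cn)+o(n)$. Since $\log n\le\tau^{1-\epsilon}$ and $d\le\log\tau$, both $\log W$ and $d\log L$ are $o(\tau)$. So the weights have $O(c\tau)+o(\tau)$ bits. For small enough $c$ the family therefore lies in $C_t$, with weight 0 on the unused variables.

The number of keys is
$$M=mB\ge\frac{cn}{2k}\cdot\frac{c\tau}{2\log s}\ge\frac{c^2\epsilon}{20}\cdot\frac{n\tau}{s}.$$
Choose $s_0$ so that $2^{s/2}\ge2000s/(c^2\epsilon)$ for all $s\ge s_0$. Then
$$|K|\ge2^s\ge2^{s/2}\big(2+q/(n\tau)\big)\ge100(1+q/M).$$
Also $q\le n^22^{s/2}$ and $s\ge12/\epsilon$, so
$$|\Pi|\ge(L/s)^s\ge n^{\epsilon s/2}\ge n^32^s>10q.$$
Lemma 4 now gives $E(C_t,q)>M/2$. □

**Corollary 10** *For every fixed $0<\epsilon<1$ and all $0\le q\le2^{n^{1-\epsilon}}$,*
$$E(TH,q)=\Theta\left(\frac{n^2}{\log(2+q/n^2)}\right).$$

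**Proof:** Use Lemma 1 for the upper bound. For the lower bound use Theorem 9 with $t=2^n$ and with $\epsilon/2$ in place of $\epsilon$. □

For larger $q$ we use the simpler bank.

**Theorem 11** *There is a constant $c>0$ such that:*

1. *If $n\le q\le2^{cn/\log n}$ then $E(TH,q)=\Omega\big(n^2/(\log q\log\log q)\big)$.*
2. *If $q=2^{n/F}$ and $1/c\le F\le\log n$ then $E(TH,q)\ge2^{cF-2}$.*

**Proof:** Apply Lemma 8 to the bank of Lemma 6, with $s=\lceil\log q\rceil+8$ and $L=2s$. Both $K$ and $\Pi$ have at least $256q$ elements, so Lemma 4 applies. The number of variables is $O(ms+B\log s+ds)$.

For the first part take $m=\lfloor cn/s\rfloor$, and let $B$ be the largest power of 2 that is at most $cn/\log s$. For the second part take $m=1$ and $d=\lfloor cF\rfloor$, so that $B\le n^c$. In both cases $ds\le cn+9\log n$, and the number of variables is $O(cn)+o(n)\le n$. Hence $E(TH,q)>mB/2$. □

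### 3.4 Threshold Functions with Small Weights

For $t\le n$ one page is enough, but the equations of Lemma 6 make the weights too large. We replace them using Behrend's construction [B46].

**Theorem 12** *Fix $c\ge1$. For every sufficiently large $t\le n$,*
$$E(C_t,n^c)\ge t\cdot2^{-O(\sqrt{\log t\log\log t})}.$$

**Proof:** Let
$$k=\lceil(c+8)\log t\rceil,\quad T=\lfloor t/k^5\rfloor,\quad d=\big\lceil\sqrt{\log T/\log k}\,\big\rceil,\quad A=\lfloor T^{1/d}/k\rfloor.$$
Some sphere around the origin contains $m\ge A^{d-2}/d$ vectors of $\{0,\dots,A-1\}^d$. Read them as numbers $a_1,\dots,a_m$ in base $kA$. These numbers are smaller than $T$, and adding $k$ of them produces no carry. By strict convexity, $a_{j_1}+\dots+a_{j_k}=ka_j$ holds only if $j_1=\dots=j_k=j$. Moreover
$$T\ge m\ge T^{1-2/d}(2k)^{-d}/d=t\cdot2^{-O(\sqrt{\log t\log\log t})}.$$

Let $L=\lfloor n/m\rfloor-1\ge2kn/t$, and let $K$ consist of the $k$-subsets of $[L]$. Then $|K|\ge(2n/t)^k\ge n^{c+8}$. We use variables $u_j$ and $x_{j,i}$ for $j\in[m]$ and $i\in[L]$. For $\kappa\in K^m$ put
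$$g_0=|x|+|u|-k-1,\qquad g_1=|u|-1,$$
$$g_2=\sum_{j,i}a_jx_{j,i}-k\sum_ja_ju_j,\qquad g_3=-\sum_j\sum_{i\notin\kappa_j}x_{j,i}.$$
When $g_0=0$ we have $|g_2|\le k(k+1)T$ and $|g_3|\le k+1$. Let $G$ merge $g_1,g_2,g_3$ on these assignments. Its coefficients and its constant term are bounded in absolute value by an integer $\Gamma=O(k^3T)$. When $g_0\ne0$,
$$|G|\le\Gamma(k+2+g_0)\le\Gamma(k+3)|g_0|.$$
Define $f_\kappa=[\Gamma(k+4)g_0+G\ge0]$. The weights of these variables are positive and at most $\Gamma(k+5)\le t$, so $f_\kappa\in C_t$.

Unless $g_0=g_1=g_2=0$, the value of $f_\kappa$ does not depend on $\kappa$. If these three forms vanish, then a single $u_j$ is one and the $k$ ones of $x$ all lie in block $j$. They form a set $a\in K$, and the value is $[\kappa_j=a]$. Every pair $(j,a)$ occurs. So the family is locked with one page, and Lemma 4 gives $E(C_t,n^c)>m/2$. □

## 4 Learning with a Constant Number of Equivalence Queries

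For $q=2^{n/F}$, Lemma 1 uses $O(nF)$ equivalence queries. In this section we remove the dependence on $n$.

The algorithm rests on a counting lemma. A union bound over all threshold functions would give it with a factor of $2^{n^2}$. We avoid this factor by looking at sums of assignments, as in Chow's theorem [C61].

**Lemma 13** *Let $U\subseteq\{0,1\}^n$ and $h:U\to\{0,1\}$. Call a tuple in $U^L$* covered *if some threshold function differs from $h$ on all its entries and on at most $D$ points of $U$ altogether. The number of covered tuples in $U^L$ is at most $(2L+1)^{n+1}L!\,D^L$.*

**Proof:** For $x\in U$ put $\tilde x=(1-2h(x))\,(x,1)\in\{-1,0,1\}^{n+1}$. Every threshold function $g$ has a vector $v$ such that $v\cdot(x,1)$ is positive when $g(x)=1$ and negative when $g(x)=0$. Then $g(x)\ne h(x)$ if and only if $v\cdot\tilde x>0$.

We show by induction on $l$ that, for every $Y$, at most $l!\,D^l$ covered $l$-tuples satisfy $\sum_i\tilde x^i=Y$. This is clear for $l=0$. For $l\ge1$, suppose that there is such a tuple. Fix a function $g$ that covers it, with vector $v$. Then $v\cdot Y>0$. Therefore *every* tuple with sum $Y$ has an entry on which $g$ differs from $h$. There are at most $lD$ ways to choose the position and the value of this entry. The other entries form a covered $(l-1)$-tuple with a prescribed sum. This completes the induction.

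For $l=L$ there are at most $(2L+1)^{n+1}$ possible sums. □

We use the lemma to confine most counterexamples to a few small sets, in the spirit of the container method of Kleitman and Winston [KW82].

**Theorem 14** *Let $F$ be an integer with $2\le F\le\log n$, and let $L=\lceil100F\log F\rceil$. Then $E(TH,2^{n/F})\le L^{4F}$.*

**Proof:** Let $\rho=2^{n/(4F)}$. Since $L<n$ and $2L+1\le F^{10}$,
$$(2L+1)^{n+1}L!\le F^{20n}<\rho^L.\tag{5}$$

We define recursively a *predictor* for a set $U\subseteq\{0,1\}^n$. It holds a hypothesis on $U$, and it is repeatedly given a point of $U$ on which its current hypothesis is wrong. If $|U|\le1$, it learns the target $f$ on $U$ with at most one membership query.

Otherwise it chooses a set $Z\subseteq U$ of at most $\lceil2n^2\rho^2\rceil$ points such that any two threshold functions that agree on $Z$ differ on at most $|U|/\rho^2$ points of $U$. Such a set exists, because a random sample of this size fails with probability at most $2^{2n^2}e^{-2n^2}<1$. The predictor asks membership queries on $Z$ and fixes a threshold function $h$ that is consistent with the answers.

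Apply Lemma 13 to $U$ and $h$ with $D=|U|/\rho^2$. For a list $\lambda$ of $l\le L$ points of $U$, let $\delta(\lambda)$ be the fraction of its extensions to an $L$-tuple that are covered. The predictor keeps a list $\lambda$ with
$$\delta(\lambda)<\rho^{\,l-L}.\tag{6}$$
By (5), the empty list satisfies (6). For a list of length $l<L$, let
$$U_\lambda=\{x\in U:\ \delta(\lambda x)\ge\rho^{\,l+1-L}\}.$$
The average of $\delta(\lambda x)$ over $x\in U$ is $\delta(\lambda)$, so $|U_\lambda|\le|U|/\rho$.

The predictor starts a *child* predictor for $U_\lambda$. Its own hypothesis follows the child on $U_\lambda$ and follows $h$ elsewhere. A wrong point in $U_\lambda$ is passed to the child. A wrong point outside $U_\lambda$ is appended to $\lambda$, which preserves (6). In that event the child is discarded and a new one is started for the new list.

Every point of $\lambda$ satisfies $f(x)\ne h(x)$, and $f$ differs from $h$ on at most $D$ points of $U$. A list of length $L$ would therefore be covered and have $\delta(\lambda)=1$, contrary to (6). So the predictor appends at most $L-1$ points and starts at most $L$ children.

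Let $e_i$ be the largest number of wrong points that a predictor with $|U|\le\rho^i$ can receive. Then $e_0=0$ and $e_i\le L-1+Le_{i-1}$, which gives $e_i\le L^i-1$. We run the predictor for the whole cube, which has $\rho^{4F}$ points, and submit its hypotheses as equivalence queries. At most $L^{4F}$ of them are asked.

At most $2L^{4F}$ predictors are ever started. The number of membership queries is therefore at most $6L^{4F}n^22^{n/(2F)}$. This is less than $2^{n/F}$, since $F\le\log n$. □

## 5 The Algorithm for Small Weights

In this section we show that Theorem 12 is nearly tight. The target is $f=[w\cdot x\ge b]\in C_t$, and we may assume that $0\le b\le nt+1$. As with the disjoint sums of [AABRS99], we group the variables by their weights. We write $1_i$ for the $i$th unit vector.

### 5.1 Testing and Splitting a Partition

**Lemma 15** *Suppose we know $z,i,j$ with $z_i=z_j=0$, $f(z+1_i)=1$ and $f(z+1_j)=0$. With $n+n^3$ membership queries we can find a set of the form $\{l:w_l>\mu\}$ that contains $i$ and not $j$.*

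**Proof:** Let $\theta=b-w\cdot z$. By asking $f(z+1_l)$, divide the indices $l$ with $z_l=0$ into the set $A$ where $w_l\ge\theta$ and the set $A'$ where $w_l<\theta$. Then $i\in A$ and $j\in A'$.

Let $\alpha$ be the least weight in $A$, let $\alpha'$ be the largest weight in $A'$, and put $\mu=\alpha+\alpha'-\theta$. Then $\alpha'\le\mu<\alpha$. So an index $l$ with $z_l=0$ has $w_l>\mu$ if and only if $l\in A$.

Now let $z_l=1$. For $i'\in A$ and $j'\in A'$, we have $f(z-1_l+1_{i'}+1_{j'})=0$ if and only if $w_l>w_{i'}+w_{j'}-\theta$. Hence $w_l>\mu$ if and only if some $i'\in A$ gives the answer 0 for all $j'\in A'$. □

**Lemma 16** *Let $I_1,\dots,I_r$ be a partition of $[n]$, let $S_k=\sum_{i\in I_k}w_i$, and let $x$ be an assignment. With $2n$ membership queries we either find $z,i,j$ as in Lemma 15 with $i$ and $j$ in the same part, or we learn $f(x)$ and know that*
$$f(x)=\Big[\sum_kS_k\frac{|x\cap I_k|}{|I_k|}\ge b\Big].\tag{7}$$

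**Proof:** For $\theta\in[0,1)$, obtain $x^\theta$ from $x$ by cyclically shifting each part $I_k$ by $\lfloor\theta|I_k|\rfloor$ places. There are at most $1+\sum_k(|I_k|-1)\le n$ such assignments, and we query all of them. For a uniform $\theta$, the average of $w\cdot x^\theta$ is the sum in (7). So (7) holds if all the answers are equal.

Otherwise $f(x^\theta)\ne f(x)$ for some $\theta$. Move from $x$ to $x^\theta$ by at most $n$ exchanges of a one and a zero inside a part, with a query after each exchange. An exchange that changes the value of $f$ gives $z,i,j$. □

### 5.2 The Algorithm

The algorithm keeps a partition $I_1,\dots,I_r$ and a set of *candidates* for the vector $(S_1,\dots,S_r,b)$. A candidate *predicts* on $x$ the right-hand side of (7). Initially there is one part, and the candidates are all the pairs in $\{0,\dots,nt+1\}^2$. The following steps are repeated.

1. If each of the two values is predicted on some $x$ by at least a $1/n$ fraction of the candidates, take this $x$. Otherwise ask an equivalence query with the majority prediction. Stop if the answer is YES, and take the counterexample as $x$ if it is not.
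2. Apply Lemma 16 to $x$. If it establishes (7), delete the candidates that do not predict $f(x)$.
3. If instead it finds $z,i,j$, use Lemma 15 to split the part that contains $i$ and $j$. Replace every candidate by all the vectors obtained by writing its entry for this part as an ordered sum of two nonnegative integers.

The true vector is always a candidate. The algorithm stops only with a hypothesis that is equivalent to $f$.

### 5.3 Complexity

**Theorem 17** *For $t\le n$ the algorithm learns $C_t$ with $O(n^4)$ membership queries and at most $4t+7$ equivalence queries.*

**Proof:** Variables of equal weight are never separated. So there are at most $t+1$ parts and at most $t$ splits. Each split multiplies the number of candidates by at most $nt+2$. Hence the natural logarithm of this number can decrease, in total, by at most
$$\Phi=(t+2)\ln(nt+2)\le3(t+2)\ln n.$$

A round with a counterexample and no split divides the number of candidates by at least $n$. There are at most $3(t+2)$ such rounds. Adding the rounds with a split and the last query gives $4t+7$ equivalence queries.

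A round with no equivalence query and no split multiplies the number of candidates by at most $1-1/n$. There are at most $n\Phi$ such rounds. So the number of membership queries is at most
$$2n(n\Phi+4t+6)+t(n+n^3)=O(n^4).\qquad\square$$

Together with the lower bounds, this covers every size of the weights.

**Corollary 18** *Fix $c\ge5$. As $n$ and $t$ tend to infinity,*
$$E(C_t,n^c)=\min(t,\ n\log t,\ n^2)^{1\pm o(1)}.$$

**Proof:** For $t\le n$ use Theorems 12 and 17. For $n<t<2^{\log^2n}$ the minimum is $n^{1+o(1)}$, and we use Lemma 1 together with Theorem 12 for $C_n\subseteq C_t$. For $t\ge2^{\log^2n}$ use Theorem 9 with $\epsilon=1/3$. □
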